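\documentclass[amsmath,amssymb,pre]{revtex4-2}
\usepackage[margin=0.8in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dW}{\mathsf{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mmse}{\operatorname{mmse}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Sampling with Lipschitz flows beyond first-order transitions: \texorpdfstring{\\}{}A log-Sobolev criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flow-based generative models produce samples by integrating a velocity field. Ghio, Dandi, Krzakala and Zdeborov\'a proved that a number of Euler steps independent of the dimension $N$ gives Wasserstein error $\eta\sqrt N$, provided the Bayes-optimal velocity is Lipschitz in space and time. A first-order phase transition along the denoising path rules out this hypothesis, and they asked whether other interpolations can do better.

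We determine exactly which targets admit such a flow once the interpolation is free. They are the targets that can be approximated, at the scale $\sqrt N$, by measures with a dimension-free logarithmic Sobolev inequality. No smoothness, convexity or absence of phase transitions is needed. In particular, every measure with log-Sobolev constant $C$ lies within $\eta\sqrt N$ of a Lipschitz image of a Gaussian, with a Lipschitz constant depending only on $C$ and $\eta$. The underlying sampler stores one example from the target and calls the denoiser at a single noise level, a number of times polynomial in $C/\eta^2$.
\end{abstract}
\maketitle

\section{Introduction}

Generative models based on flows and diffusions turn a denoiser into a sampler \cite{song,albergo}. For the Gibbs measures of statistical physics, a natural goal is a small error per coordinate after a number of steps that does not grow with the system size $N$. It is then important to know for which targets this goal can be met by a well-conditioned flow.

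Ghio, Dandi, Krzakala and Zdeborov\'a gave a sufficient condition \cite[Theorem 3]{ghio}. They consider a target supported in a ball of radius $O(\sqrt N)$, a perfect denoiser, and the linear interpolation between the target and Gaussian noise. If the resulting velocity field has Jacobian $O(1)$ and time derivative $O(\sqrt N)$, then a number of Euler steps independent of $N$ gives Wasserstein error $\eta\sqrt N$. The same paper shows why these hypotheses are restrictive. In many disordered models the denoising problem has a first-order phase transition, even at temperatures where Langevin or Monte Carlo dynamics are predicted to be fast. The authors ask whether other noise distributions or non-linear maps could close this gap.

In this paper we replace their sufficient condition by a necessary and sufficient one, which refers only to the target. Our contributions are the following.
\begin{itemize}
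\item If the target satisfies a logarithmic Sobolev inequality (LSI), the standard certificate of fast Langevin dynamics, then some velocity field on $\R^N$ obeys both regularity bounds of \cite{ghio} and samples the target in a dimension-free number of Euler steps (Theorem~\ref{thm:flow}).
\item Approximability by measures with an LSI is also necessary. Regular flows, Lipschitz generators of any latent dimension and log-Sobolev measures thus describe one and the same class of targets at the scale $\sqrt N$ (Theorem~\ref{thm:equiv}).
\item The flow is built from an explicit sampler. It stores one example and makes $\mathrm{poly}(C/\eta^2)$ denoiser calls, where $C$ is the log-Sobolev constant (Theorem~\ref{thm:lsi}). All calls are made at one small noise level, so that transitions at higher noise are never met.
\item For an arbitrary target, the same sampler produces a nearly stationary component of a decomposition of the smoothed target (Theorem~\ref{thm:states}). Only a second moment is assumed.
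\item The criterion covers targets with a first-order denoising transition, and all spin systems whose Glauber dynamics satisfies an LSI. With several examples, the sampler also handles coexisting phases (Section~\ref{sec:examples}).
\end{itemize}

As in the theorem of \cite{ghio}, the denoiser is an exact oracle. The velocity field we construct is not that of the linear interpolation, which cannot be regular at a first-order transition. Our constants are large and have not been optimized.

\subsection{Further related works}

Sampling with error $o(\sqrt N)$ through a Lipschitz denoiser goes back to \cite{ams,mw}. For spherical spin glasses, \cite{hmp,hmrw} obtain total variation guarantees up to the stochastic localization threshold, and \cite{hmp} shows that a class of generalized side channels does not improve this threshold. For general targets, a nearly linear number of denoiser calls suffices \cite{benton,ccdr}. Xun and Price proved that $\widetilde\Omega(\sqrt N)$ calls to a polynomially accurate denoiser are necessary, even for Wasserstein error $c\sqrt N$ \cite{xp}. This order has now been matched \cite{accuracy}, see also \cite{settling}. Dimension-free bounds in that model therefore require a hypothesis on the target. The convergence theory under an LSI in \cite{vw,llt} also assumes a Lipschitz score, which is the assumption we remove.

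Lipschitz transport maps from the Gaussian are a classical way to prove an LSI. They are known to exist under structural hypotheses on the density, such as strong log-concavity or suitable perturbations of it \cite{caffarelli,km,fms}, see also \cite{stephanovitch}. Well-conditioned normalizing flows for log-concave targets were obtained from Langevin dynamics in \cite{lpsr}. We are not aware of an earlier result that derives a dimension-free Lipschitz map, even an approximate one, from an LSI alone.

Several of our tools are borrowed. Langevin dynamics at a single noise level is the walk--jump idea of \cite{saremi}, and initialization at data points is analysed in \cite{kv,hmrw}. Time-averaged bounds on the Fisher information come from \cite{bcesz}. We regularize the potential by a sup-convolution \cite{ll}. Moreau envelopes of convex potentials are used for sampling in \cite{dmp}, where the envelope is taken on the opposite side. The Wasserstein continuity of smoothed entropies is due to \cite{pw}, and the rounding device that turns a generator into a flow follows \cite{kmr}. The new step is a comparison of Fisher informations, which shows that the regularization creates no traps that are visible from a typical starting point.

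\section{Sampling with flows in a dimension-free number of steps}

Let $P_0$ be a target distribution on $\R^N$. We measure errors in the normalized Wasserstein distance
\[
\dW(P,Q)=W_2(P,Q)/\sqrt N .
\]
A flow-based sampler solves $\dot Y=b(Y,t)$ from $t=1$ down to $t=0$ by the Euler scheme
\begin{equation}\label{eq:euler}
Y_1\sim\mathcal N(0,\mathbb I_N),\qquad Y_{t-1/N_{\rm steps}}=Y_t-b(Y_t,t)/N_{\rm steps}.
\end{equation}
We denote the law of its output by $P_{\rm alg}$. We call the velocity field \emph{$(L,M)$-regular} if
\begin{equation}\label{eq:regular}
\|b(y,t)-b(y',t')\|\le L\|y-y'\|+M\sqrt N\,|t-t'|\qquad\text{for all }y,y',t,t'.
\end{equation}
Assumptions 2 and 3 of \cite{ghio} require Eq.~(\ref{eq:regular}), away from $t=0$, for the velocity of the linear interpolant $\alpha(t)x_0+\beta(t)z$. Here $x_0\sim P_0$ and $z$ is a standard Gaussian vector.

\subsection{The log-Sobolev criterion}

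Write $\Ent_P(f)=\E_P[f\log f]-\E_Pf\,\log\E_Pf$. A measure $P$ satisfies $\mathrm{LSI}(C)$ if
\begin{equation}\label{eq:lsi}
\Ent_P(f^2)\le 2C\,\E_P\|\nabla f\|^2
\end{equation}
for all smooth bounded Lipschitz functions $f$. The measure need not have a density. Eq.~(\ref{eq:lsi}) implies $\operatorname{Cov}(P)\preceq C\,\mathbb I_N$.

\begin{theorem}[Sampling guarantee]\label{thm:flow}
Let $N\ge2$, and let $P_0$ satisfy $\mathrm{LSI}(C)$ and $\|\E x_0\|\le R\sqrt N$. For every $\eta>0$ there are constants $L,M,N_*$, depending only on $C,R,\eta$, and an $(L,M)$-regular velocity field on $\R^N$ such that $\dW(P_{\rm alg},P_0)\le\eta$ whenever $N_{\rm steps}\ge N_*$.
\end{theorem}

\begin{theorem}[The criterion is sharp]\label{thm:equiv}
Let $P_0^{(N)}$ be probability measures on $\R^N$ with $\E\|x_0\|^2=O(N)$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there are $L,M,N_{\rm steps}$ such that, for all large $N$, some $(L,M)$-regular velocity field gives $\dW(P_{\rm alg},P_0^{(N)})\le\eta$.
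\item[(b)] For every $\eta>0$ there is $\Lambda$ such that, for all large $N$, $P_0^{(N)}$ is within $\dW$-distance $\eta$ of a $\Lambda$-Lipschitz image of a standard Gaussian measure of some dimension.
\item[(c)] For every $\eta>0$ there is $C$ such that, for all large $N$, $P_0^{(N)}$ is within $\dW$-distance $\eta$ of a measure satisfying $\mathrm{LSI}(C)$.
\end{enumerate}
\end{theorem}

The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are classical, and the content of the theorem is (c)$\Rightarrow$(a). Under the hypotheses of \cite{ghio}, the exact flow stopped near $t=0$ is $e^L$-Lipschitz, so that (c) holds. Condition (c) is strictly weaker than those hypotheses, by Proposition~\ref{prop:jump} below. It also tolerates metastable states of vanishing weight, because the LSI is only required of an approximation of the target.

\section{A regularized denoiser and sampling from one example}

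Let $g_s=\mathcal N(0,s\mathbb I_N)$, and let $p_s$ be the density of $P_0*g_s$. The Bayes-optimal denoiser at noise variance $s$ is
\[
m_s(y)=\E[x_0\mid x_0+\sqrt s\,z=y].
\]
In the notation of \cite{ghio}, $s=1/\gamma^2$. The Jacobian of $m_s$ is the posterior covariance divided by $s$. It is positive semidefinite, but its norm can be of order $N$.

For a small $\theta>0$ we define the \emph{regularized denoiser} by
\begin{equation}\label{eq:regden}
\widetilde m(y)=m_s(w),\qquad\text{where $w$ solves}\quad y=(1-\theta)w+\theta\,m_s(w).
\end{equation}
In words, we undo one Euler step of the usual flow and then denoise. The map $\widetilde m$ is $O(1/\theta)$-Lipschitz for every target, and a running average of denoiser calls approximates it (Lemma~\ref{lem:reg}).

Algorithm~\ref{alg} runs Langevin dynamics with this denoiser. We choose units in which $\E\|x_0-\E x_0\|^2\le N$. Given an accuracy parameter $\delta$, we set
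\begin{equation}\label{eq:param}
T=\delta^{-4},\qquad \theta=\delta^{15},\qquad h=\delta^{54},\qquad n_{\rm in}=\lceil\delta^{-24}\rceil .
\end{equation}

\begin{algorithm}[H]
\caption{Sampling with the regularized denoiser}\label{alg}
\begin{algorithmic}
\State \textbf{Seed} (drawn once, then fixed): independent $x_0\sim P_0$, $s\sim\mathrm{Unif}[\delta,2\delta]$, $\tau\sim\mathrm{Unif}[0,T]$
\State \textbf{Input:} the denoiser $m_s$, and independent $z_0,z_1,\dots\sim\mathcal N(0,\mathbb I_N)$
\State $Y\gets x_0+\sqrt s\,z_0$
\For{$k=1,\dots,\lceil\tau/h\rceil$}
\State $h_k\gets\min\{h,\tau-(k-1)h\}$; \quad $a\gets Y$
\For{$j=0,\dots,n_{\rm in}-1$}
\State $a\gets\frac{j}{j+1}\,a+\frac1{j+1}\,m_s\big(\frac{Y-\theta a}{1-\theta}\big)$
\EndFor
\State $Y\gets Y-h_k\frac{Y-a}{(1-\theta)s}+\sqrt{2h_k}\,z_k$
\EndFor
\State \textbf{Return} $Y$
\end{algorithmic}
\end{algorithm}

In the \emph{exact variant}, the inner loop is replaced by $a\gets\widetilde m(Y)$. In either variant, $\rho^{x_0}_\tau$ denotes the law of the output \emph{conditionally on the seed}. All our guarantees concern this conditional law, so that one stored example generates the whole distribution.

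For densities $\rho$ and $p$, the Fisher information and the relative Fisher information are
\[
J(\rho)=\int\|\nabla\log\rho\|^2\rho,\qquad I(\rho\,|\,p)=\int\|\nabla\log(\rho/p)\|^2\rho .
\]
A density with $I(\rho\,|\,p)\ll N$ is nearly stationary for the Langevin dynamics of $p$.

\begin{theorem}[Arbitrary targets]\label{thm:states}
There is an absolute constant $\delta_0>0$ such that the following holds for all $\delta\le\delta_0$, all $N$, and all $P_0$ with $\E\|x_0-\E x_0\|^2\le N$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} makes $O(\delta^{-82})$ denoiser calls. For every seed, the output of the exact variant is an $\exp(2\delta^{-20})$-Lipschitz function of $(z_0,z_1,\dots)$.
\item[(ii)] Let $r\sim\mathrm{Unif}[\delta^3,2\delta^3]$ be independent of the seed. For either variant and each $(s,\tau,r)$, there is a mixture representation $p_{s+r}=\int\pi^x\,P_0(dx)$ such that, on average over the seed and $r$,
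\begin{equation}\label{eq:states}
\E\,I(\pi^{x_0}\,|\,p_{s+r})\le25\,\delta N,\qquad \E\,\dW(\rho^{x_0}_\tau,\pi^{x_0})^2\le3\delta^3 .
\end{equation}
\end{enumerate}
\end{theorem}

Under an LSI, every nearly stationary density is close to equilibrium. This gives the quantitative form of our result.

\begin{theorem}[Log-Sobolev targets]\label{thm:lsi}
If $P_0$ satisfies $\mathrm{LSI}(1)$ and $\delta\le\delta_0$, then both variants satisfy
\[
\E\,\dW(\rho^{x_0}_\tau,P_0)^2\le144\,\delta .
\]
Consequently, let $P_0$ satisfy $\mathrm{LSI}(C)$ and let $0<\eta\le\sqrt C$. Then $O((C/\eta^2)^{82})$ denoiser calls per sample give a $\dW$-error whose root mean square over the seed is at most $\eta$. Moreover, $P_0$ is within $\dW$-distance $\eta$ of a $\Lambda$-Lipschitz image of a standard Gaussian measure, with $\Lambda=\sqrt C\exp\big(O((C/\eta^2)^{20})\big)$.
\end{theorem}

\subsection{Why the regularization creates no traps}

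The regularized drift is the gradient of a potential that differs from $-\log p_s$ by an amount of order $\theta N$. A perturbation of this size can destroy an LSI, and we never prove one for the regularized measure.

We follow the Fisher information instead. If $p_s$ is a mixture of components, their mean Fisher information exceeds $J(p_s)$ by exactly their mean relative Fisher information. Under an LSI, any splitting into macroscopically different components therefore has an extensive excess. On the other hand, our regularization raises the potential most where its gradient is large. Since the free energy decreases along the dynamics, the mean squared drift can never be much larger than $J(p_s)$. Once the dynamics has settled, the mean Fisher information of $\rho^{x_0}_\tau$ is close to the mean squared drift. There is then no room for an extensive excess.

\section{Consequences for prototypical targets}\label{sec:examples}

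The three statements of this section are proved in Appendix~\ref{app:examples}.

\subsection{First-order transitions}

The random linear model shows that a discontinuous denoising transition is compatible with the criterion. Let $\mmse(u)$ be the minimum mean squared error for a uniform sign observed in Gaussian noise at signal-to-noise ratio $u$.

\begin{proposition}\label{prop:jump}
Let $x_0=A\xi/\sqrt n$, where $\xi$ is uniform on $\{\pm1\}^n$, the quenched matrix $A\in\R^{N\times n}$ has independent standard Gaussian entries, and $N/n\to\kappa\in(0,\mmse(1)/2)$. Almost surely, the laws of $x_0$ given $A$ satisfy the conditions of Theorem~\ref{thm:equiv}. However, the limiting denoising error is discontinuous in $s$. The velocity of the interpolant $(1-t)x_0+tz$ therefore cannot satisfy the assumptions of \cite{ghio} with high probability.
\end{proposition}

\subsection{Monte Carlo dynamics}

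For $x\in\{\pm1\}^N$, let $x^{\oplus i}$ be $x$ with spin $i$ flipped. Consider the inequality
\begin{equation}\label{eq:dlsi}
\Ent_{P_0}(f^2)\le C\sum_{i=1}^N\E_{P_0}\big(f(x)-f(x^{\oplus i})\big)^2\qquad\text{for all }f:\{\pm1\}^N\to\R .
\end{equation}
It holds with $C=O(1)$ whenever the Glauber dynamics, run at rate one per spin, has a dimension-free log-Sobolev constant.

\begin{proposition}\label{prop:glauber}
Any sequence of measures on $\{\pm1\}^N$ satisfying Eq.~(\ref{eq:dlsi}) with a fixed $C$ satisfies the conditions of Theorem~\ref{thm:equiv}.
\end{proposition}

No assumption is made on the range, the order or the strength of the interactions.

\subsection{Coexisting phases}

A target made of several distant phases fails condition (c). Algorithm~\ref{alg} still applies, with the denoiser of the whole mixture and no knowledge of the phases.

\begin{proposition}\label{prop:mixture}
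Let $P_0$ be supported in the ball of radius $\sqrt N$, and let it be a mixture of $\ell$ measures satisfying $\mathrm{LSI}(1)$. Store $k$ independent examples $x^1,\dots,x^k\sim P_0$ and a common pair $(s,\tau)$. For $\delta\le\delta_0$,
\[
\Big[\E\,\dW\Big(\frac1k\sum_{i=1}^k\rho^{x^i}_\tau,\,P_0\Big)^2\Big]^{1/2}\le12\sqrt\delta+(4\ell/k)^{1/4}.
\]
\end{proposition}

\section*{Conclusion}

A first-order denoising transition obstructs one choice of interpolation. Whether any regular flow reaches the target is decided by an approximate log-Sobolev inequality, the same kind of inequality that certifies fast Langevin and Monte Carlo dynamics. Verifying it for a given spin glass is a separate problem, which we do not address. Our argument also leaves two questions open. We do not know whether $\Lambda/\sqrt C$ in Theorem~\ref{thm:lsi} can be polynomial in $C/\eta^2$, nor whether concentration of measure alone implies the conditions of Theorem~\ref{thm:equiv}.

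\appendix
\section*{Appendices}

\section{Gaussian smoothing: entropy and Fisher information}

All measures below have finite second moments, and $S(\rho)=-\int\rho\log\rho$ is the differential entropy.

\begin{lemma}\label{lem:smooth}
Let $r>0$, let $\mu,\nu$ be probability measures on $\R^N$, and let $U=-\log(\mu*g_r)$.
\begin{enumerate}
\item[(i)] $\nabla^2U\preceq\mathbb I_N/r$ and $J(\mu*g_r)\le N/r$.
\item[(ii)] $J(\mu*g_r)$ is non-increasing in $r$ and is at most $J(\mu)$. Moreover, $\frac{d}{dr}S(\mu*g_r)=\frac12J(\mu*g_r)$.
\item[(iii)] With $W=W_2(\mu,\nu)$, we have $|S(\mu*g_r)-S(\nu*g_r)|\le\sqrt{N/r}\,W+W^2/(2r)$.
\item[(iv)] If $p=\int\pi^xP(dx)$ with $\pi^x=\nu^x*g_r$, then $\int I(\pi^x\,|\,p)P(dx)=\int J(\pi^x)P(dx)-J(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\sim\mu$ and $Y=X+\sqrt r\,z$. Differentiation gives $\nabla U(Y)=\E[z\mid Y]/\sqrt r$ and $\nabla^2U(Y)=\mathbb I_N/r-\operatorname{Cov}(X\mid Y)/r^2$, which proves (i). Part (ii) is the decrease of Fisher information under convolution, together with de Bruijn's identity \cite{stam}.

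For (iii), couple $X$ optimally with $X'\sim\nu$, independently of $z$, and put $Y'=X'+\sqrt r\,z$. By Gibbs' inequality and (i),
\[
S(\nu*g_r)\le\E U(Y')\le\E U(Y)+\E\langle\nabla U(Y),X'-X\rangle+\frac{W^2}{2r}.
\]
Now use $\E U(Y)=S(\mu*g_r)$ and the Cauchy--Schwarz inequality, and then exchange $\mu$ and $\nu$. For (iv), expand the square and use $\int\nabla\pi^xP(dx)=\nabla p$.
\end{proof}

We use three standard facts on log-Sobolev inequalities \cite{bgl}. A $\Lambda$-Lipschitz image of a standard Gaussian measure satisfies $\mathrm{LSI}(\Lambda^2)$. If $P$ satisfies $\mathrm{LSI}(C)$, then $P*g_r$ satisfies $\mathrm{LSI}(C+r)$. Finally, for a smooth positive density $p$ satisfying $\mathrm{LSI}(C)$, the Otto--Villani theorem \cite{ov,bgl01} gives
\begin{equation}\label{eq:ov}
W_2(\rho,p)^2\le2C\,\KL(\rho\,|\,p)\le C^2I(\rho\,|\,p).
\end{equation}

\section{Properties of the regularized denoiser}

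Algorithm~\ref{alg} commutes with translations. In this appendix and the next we may thus assume $\E x_0=0$ and $\E\|x_0\|^2\le N$. Fix $s>0$ and $0<\theta\le1/8$, and put
\begin{equation}\label{eq:env}
\epsilon=\theta s,\qquad V=-\log p_s,\qquad \widetilde V(y)=\max_{w}\Big\{V(w)-\frac{\|w-y\|^2}{2\epsilon}\Big\}.
\end{equation}
Let $a_j$ be the value of $a$ after $j$ iterations of the inner loop at the point $y$. The exact and the computed drifts are $-G$ and $-\widehat G$, where
\[
G(y)=\frac{y-\widetilde m(y)}{(1-\theta)s},\qquad \widehat G(y)=\frac{y-a_{n_{\rm in}}}{(1-\theta)s}.
\]
In the exact variant we set $\widehat G=G$.

\begin{lemma}\label{lem:reg}
Eq.~(\ref{eq:regden}) has a unique solution $w$, and the following hold.
\begin{enumerate}
\item[(i)] $\widetilde V$ is smooth, $\nabla\widetilde V=G$, and $G$ is $\epsilon^{-1}$-Lipschitz.
\item[(ii)] For every $y$,
\begin{equation}\label{eq:sandwich}
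\frac{\epsilon(1-\theta)}2\,\|G(y)\|^2\le\widetilde V(y)-V(y)\le\frac{\epsilon}{2(1-\theta)}\,\|\nabla V(y)\|^2 .
\end{equation}
\item[(iii)] With $B=4\|y\|+2\sqrt N$, we have $\|\widehat G(y)\|\le2B/s$ and $\|\widehat G(y)-G(y)\|\le3B/(s\sqrt{n_{\rm in}})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\nabla^2V\preceq\mathbb I_N/s$, the function maximized in Eq.~(\ref{eq:env}) is strongly concave. Its unique critical point solves $y=w-\epsilon\nabla V(w)$. This is Eq.~(\ref{eq:regden}), because $\nabla V(w)=(w-m_s(w))/s$. By the implicit function theorem $w$ is smooth in $y$, and
\[
\nabla\widetilde V(y)=\frac{w-y}{\epsilon}=\nabla V(w)=G(y),\qquad \nabla G(y)=H(\mathbb I_N-\epsilon H)^{-1},\quad H=\nabla^2V(w).
\]
The eigenvalues of $H$ are at most $1/s$. Those of $\nabla G$ thus lie in $(-1/\epsilon,1/(s-\epsilon)]$, and $s-\epsilon\ge\epsilon$.

(ii) For the upper bound, insert $V(w)\le V(y)+\langle\nabla V(y),w-y\rangle+\|w-y\|^2/(2s)$ into Eq.~(\ref{eq:env}) and maximize over $w$. For the lower bound, apply the same Taylor inequality at the maximizer $w=y+\epsilon G(y)$:
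\[
V(y)\le V(w)-\epsilon\|G(y)\|^2+\frac{\epsilon\theta}{2}\|G(y)\|^2=\widetilde V(y)-\frac{\epsilon(1-\theta)}2\|G(y)\|^2 .
\]

(iii) The posterior at any point $v$ reweights $P_0$ by a decreasing function of $\|v-x_0\|^2$, which lowers the mean of this quantity. Hence $\|v-m_s(v)\|^2\le\|v\|^2+N$, and $\|m_s(v)\|\le2\|v\|+\sqrt N$. For every $a'$ it follows that
\[
\Big\|m_s\Big(\frac{y-\theta a'}{1-\theta}\Big)\Big\|\le\frac47B+\frac27\|a'\| .
\]
Put $w_j=(y-\theta a_j)/(1-\theta)$ and $a_*=\widetilde m(y)$. The last inequality shows that $a_*$, and by induction all $a_j$ and $m_s(w_j)$, have norm at most $B$. This gives the bound on $\widehat G$.

The map $m_s$ is monotone, and $w_j-w=-\frac{\theta}{1-\theta}(a_j-a_*)$. Therefore $\langle m_s(w_j)-a_*,a_j-a_*\rangle\le0$, and
\[
(j+1)^2\|a_{j+1}-a_*\|^2=\|j(a_j-a_*)+m_s(w_j)-a_*\|^2\le j^2\|a_j-a_*\|^2+4B^2 .
\]
Summing over $j$ gives $\|a_{n_{\rm in}}-a_*\|\le2B/\sqrt{n_{\rm in}}$, which completes the proof.
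\end{proof}

\section{Analysis of Algorithm~\ref{alg}}

From now on the parameters are those of Eq.~(\ref{eq:param}), and $\delta$ is below a sufficiently small absolute constant. Until the last subsection, $s\in[\delta,2\delta]$ is fixed. In particular $\epsilon\ge\delta^{16}$ and $J(p_s)\le N/\delta$.

\subsection{Dissipation of the free energy}

Let $\mathcal B_t$ be a standard Brownian motion independent of $Y_0$. We interpolate the iterates by
\[
Y_t=Y_{kh}-(t-kh)\,\widehat G(Y_{kh})+\sqrt2\,(\mathcal B_t-\mathcal B_{kh}),\qquad kh\le t\le(k+1)h .
\]
Here time runs forward from $0$, and the output of the algorithm has the law of $Y_\tau$. For $kh\le t<(k+1)h$ the drift error is $e_t=\widehat G(Y_{kh})-G(Y_t)$, and we put $\mathcal E_t=\int_0^t\E\|e_u\|^2du$. The free energy and its dissipation rate are
\[
\F(\rho)=\int\widetilde V\rho-S(\rho),\qquad D(\rho)=\int\|\nabla\log\rho+G\|^2\rho .
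\]
Since $\F(\rho)=\KL(\rho\,|\,p_s)+\int(\widetilde V-V)\rho$, Eq.~(\ref{eq:sandwich}) yields
\begin{equation}\label{eq:key}
\F(\rho)\ge\frac{\epsilon(1-\theta)}2\int\|G\|^2\rho\ge0,\qquad \F(p_s)\le\frac{\epsilon}{2(1-\theta)}J(p_s)\le\theta N .
\end{equation}
The next lemma is the interpolation argument of \cite{vw,bcesz}.

\begin{lemma}\label{lem:diss}
Let $Y_0\sim\mu*g_s$ for some $\mu$, and let $\rho_t$ be the law of $Y_t$. Then
\[
\F(\rho_t)+\frac12\int_0^tD(\rho_u)\,du\le\F(\rho_0)+\frac12\mathcal E_t,\qquad W_2(\rho_t,\rho_0)^2\le4t\,\big(\F(\rho_0)+\mathcal E_t\big).
\]
\end{lemma}

\begin{proof}
Second moments stay finite because $\widehat G$ has linear growth. Within each step, $\rho_t$ solves the continuity equation with velocity
\[
v_t(y)=-\nabla\log\rho_t(y)-G(y)-\E[e_t\mid Y_t=y].
\]
On compact subsets of $(kh,(k+1)h]$, the Fisher information $J(\rho_t)$ is bounded by Lemma~\ref{lem:smooth}(i), and hence so is $\int\|v_t\|^2\rho_t$. As $\nabla\widetilde V$ is Lipschitz, the chain rule in Wasserstein space \cite[Chapter 10]{ags} applies there. For almost every $t$ it gives
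\[
\frac{d}{dt}\F(\rho_t)=\int\langle\nabla\log\rho_t+G,v_t\rangle\rho_t\le-\frac12D(\rho_t)+\frac12\E\|e_t\|^2 .
\]

We check that $\F$ does not jump upwards at the start of a step. The curve $\rho_t$ is continuous in $W_2$, so $\int\widetilde V\rho_t$ is continuous. Lemma~\ref{lem:smooth}(iii), with $r=2u$ and $W=O(u)$, gives
\[
S(\rho_{kh+u})\ge S(\rho_{kh}*g_{2u})-O(\sqrt u)\ge S(\rho_{kh})-O(\sqrt u)\qquad\text{as }u\downarrow0 .
\]
Integrating over the steps now proves the first claim. Since $\F\ge0$, it implies $\int_0^tD(\rho_u)du\le2\F(\rho_0)+\mathcal E_t$. The second claim follows from
\[
W_2(\rho_t,\rho_0)^2\le t\int_0^t\!\!\int\|v_u\|^2\rho_u\,du\le2t\Big(\int_0^tD(\rho_u)\,du+\mathcal E_t\Big).\qedhere
\]
\end{proof}

\subsection{Comparison of Fisher informations}

Let $\rho_t^x$ be the law of $Y_t$ when $Y_0\sim\mathcal N(x,s\mathbb I_N)$. Its average $q_t=\int\rho^x_t\,P_0(dx)$ is the law of $Y_t$ when $Y_0\sim p_s$. In the next two lemmas, $\mathcal E_t$ refers to the process started from $p_s$.

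\begin{lemma}\label{lem:avg}
For all $t\le T$,
\[
\mathcal E_t\le\delta^{17}N,\qquad W_2(q_t,p_s)^2\le8\delta^{11}N,\qquad\int\|G\|^2q_t\le J(p_s)+2\delta N .
\]
\end{lemma}

\begin{proof}
At any $t\le T$, the first bound implies the second, by Lemma~\ref{lem:diss} and Eq.~(\ref{eq:key}):
\[
W_2(q_t,p_s)^2\le4T(\theta+\delta^{17})N\le8\delta^{11}N .
\]
To prove the first bound, we show by induction over the steps that $\E\|e_t\|^2\le\delta^{21}N$ for $t\le T$. Suppose this holds for $t<kh$, where $kh\le T$. Then $\mathcal E_{kh}\le\delta^{17}N$, so the second bound holds at time $kh$, and $\E\|Y_{kh}\|^2\le4N$. For $kh\le t<(k+1)h$, Lemma~\ref{lem:reg} gives
\[
\E\|e_t\|^2\le2\,\E\|(\widehat G-G)(Y_{kh})\|^2+\frac{2}{\epsilon^2}\E\|Y_t-Y_{kh}\|^2
\le c\Big(\frac1{\delta^2n_{\rm in}}+\frac{h+h^2\delta^{-2}}{\delta^{32}}\Big)N\le3c\,\delta^{22}N,
\]
with an absolute constant $c$. This closes the induction for small $\delta$.

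For the last bound, we combine both halves of Eq.~(\ref{eq:key}) with Lemma~\ref{lem:diss}:
\[
\frac{\epsilon(1-\theta)}2\int\|G\|^2q_t\le\F(q_t)\le\frac{\epsilon}{2(1-\theta)}J(p_s)+\frac{\delta^{17}N}2 .
\]
Hence $\int\|G\|^2q_t\le(1+3\theta)J(p_s)+\frac87\delta N\le J(p_s)+2\delta N$.
\end{proof}

\begin{lemma}\label{lem:cond}
On average over $x_0$ and $\tau$, we have $\E\,J(\rho^{x_0}_\tau)\le J(p_s)+10\,\delta N$.
\end{lemma}

\begin{proof}
The Gaussian maximizes the entropy at a given second moment. Thus
\[
\E\,\F(\rho_0^{x_0})=\F(p_s)+S(p_s)-S(g_s)\le\theta N+\frac N2\log\Big(1+\frac1s\Big)\le\frac N\delta .
\]
Apply Lemma~\ref{lem:diss} to each $\rho^x_t$ and average over $x\sim P_0$. The drift errors average to $\mathcal E_T$, and $\F\ge0$, so
\[
\E\,D(\rho^{x_0}_\tau)\le\frac1T\Big(\frac{2N}\delta+\delta^{17}N\Big)\le3\delta^3N .
\]
Write $\nabla\log\rho=-G+(\nabla\log\rho+G)$. Young's inequality and Lemma~\ref{lem:avg} give
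\[
\E\,J(\rho^{x_0}_\tau)\le(1+\delta^2)\big(J(p_s)+2\delta N\big)+(1+\delta^{-2})\,3\delta^3N\le J(p_s)+10\,\delta N .\qedhere
\]
\end{proof}

\subsection{Sampling guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
(i) The number of calls is at most $\lceil T/h\rceil\,n_{\rm in}=O(\delta^{-82})$. In the exact variant, the map $y\mapsto y-h_kG(y)$ is $(1+h_k/\epsilon)$-Lipschitz. A change $\Delta z$ of the Gaussian inputs therefore moves the output by at most
\[
e^{\tau/\epsilon}\Big(\sqrt s\,\|\Delta z_0\|+\sum_{k\ge1}\sqrt{2h_k}\,\|\Delta z_k\|\Big)\le e^{T/\epsilon}\sqrt{s+2T}\,\|\Delta z\|\le\exp(2\delta^{-20})\,\|\Delta z\| .
\]

(ii) Put $\sigma=\delta^3$ and $W^2=8\delta^{11}N$, and fix $(s,\tau)$. The measures $\rho^x_\tau$ decompose $q_\tau$, and we transport this decomposition to $p_s$. Let $\nu^x$ be the image of $\rho^x_\tau$ under the optimal transport map from $q_\tau$ to $p_s$. By Lemma~\ref{lem:avg},
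\[
\int\nu^xP_0(dx)=p_s,\qquad\E_{x_0}W_2(\rho^{x_0}_\tau,\nu^{x_0})^2\le W^2 .
\]
Define $\pi^x=\nu^x*g_r$. These measures average to $p_{s+r}$, and $\E_{x_0}W_2(\rho_\tau^{x_0},\pi^{x_0})^2\le W^2+2\sigma N\le3\delta^3N$. This is the second half of Eq.~(\ref{eq:states}).

For the first half, we use de Bruijn's identity, and then Lemma~\ref{lem:smooth}(iii) at the variances $\sigma$ and $2\sigma$:
\begin{align*}
\E_{x_0,r}\,J(\pi^{x_0})&=\frac2\sigma\,\E_{x_0}\big[S(\nu^{x_0}*g_{2\sigma})-S(\nu^{x_0}*g_\sigma)\big]\\
&\le\frac2\sigma\,\E_{x_0}\big[S(\rho_\tau^{x_0}*g_{2\sigma})-S(\rho_\tau^{x_0}*g_\sigma)\big]+\frac{4\sqrt N\,W}{\sigma^{3/2}}+\frac{2W^2}{\sigma^2}\\
&\le\E_{x_0}\,J(\rho^{x_0}_\tau)+12\,\delta N .
\end{align*}
The last line uses Lemma~\ref{lem:smooth}(ii) and $4\sqrt8<12$. Now subtract $J(p_{s+r})\ge J(p_{s+2\sigma})$ and average over $\tau$. Lemmas~\ref{lem:smooth}(iv) and~\ref{lem:cond} give
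\[
\E_{x_0,\tau,r}\,I(\pi^{x_0}\,|\,p_{s+r})\le J(p_s)-J(p_{s+2\sigma})+22\,\delta N .
\]
The difference on the right can be large at a first-order transition, but it is small on average over $s$:
\[
\frac1\delta\int_\delta^{2\delta}\big[J(p_s)-J(p_{s+2\sigma})\big]ds\le\frac1\delta\int_\delta^{\delta+2\sigma}J(p_s)\,ds\le\frac{2\sigma N}{\delta^2}=2\delta N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Under $\mathrm{LSI}(1)$ we have $\E\|x_0-\E x_0\|^2\le N$, so Theorem~\ref{thm:states} applies. Since $s+r\le3\delta\le1$, the density $p_{s+r}$ satisfies $\mathrm{LSI}(2)$. Eqs.~(\ref{eq:ov}) and~(\ref{eq:states}) give $\E\,\dW(\pi^{x_0},p_{s+r})^2\le100\,\delta$. We also have $\dW(p_{s+r},P_0)^2\le3\delta$. By the triangle inequality,
\[
\big[\E\,\dW(\rho^{x_0}_\tau,P_0)^2\big]^{1/2}\le\sqrt{3\delta^3}+10\sqrt\delta+\sqrt{3\delta}\le12\sqrt\delta .
\]
For general $C$, rescale the target by $1/\sqrt C$ and take $\delta=\min\{\delta_0,\eta^2/(144C)\}$. Some seed has error at most $\eta$ in the exact variant. Fixing this seed gives the Lipschitz map.
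\end{proof}

\textbf{Remark:} The Lipschitz constant must be allowed to depend on $\eta$. Let $\mu$ have density proportional to $|x|^{1/2}$ on $[-1,1]$. The inverse of this density is integrable, so Eq.~(\ref{eq:osc}) below and the Cauchy--Schwarz inequality give an LSI for $\mu$, and hence for all $\mu^{\otimes N}$ with the same constant. By Gaussian isoperimetry, each coordinate of a $\Lambda$-Lipschitz image of a Gaussian gives mass at least $cu/\Lambda$ to the $u$-neighbourhood of its median, for $u\le\Lambda$. This property passes to weak limits, and $\mu$ violates it for every $\Lambda$.

\section{From a Lipschitz generator to a regular flow}

\begin{lemma}\label{lem:flow}
Let $N\ge2$ and $\eta\in(0,1)$. Let $F:\R^{KN}\to\R^N$ be $\Lambda$-Lipschitz, with $\|\E F(z)\|\le R\sqrt N$ for a standard Gaussian $z$. There is an $(L,M)$-regular velocity field on $\R^N$, with $\|b\|\le M\sqrt N$, whose exact flow sends $\mathcal N(0,\mathbb I_N)$ to within $\dW$-distance $\eta$ of the law of $F(z)$. The constants $L,M$ depend only on $K,\Lambda,R,\eta$.
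\end{lemma}

\begin{proof}
We make four approximations, each at a cost of at most $\eta/4$. No constant below depends on $N$. Write $y=(u,v)\in\R^{N_1}\times\R^{N-N_1}$ with $N_1=\lfloor N/2\rfloor$, so that $N\le3N_1$.

\emph{Truncation.} Let $\bar x=\E F(z)$. By Gaussian concentration, each coordinate of $F-\bar x$ has sub-Gaussian tails at the scale $\Lambda$. Clip all coordinates to $[-B,B]$, with $B=B(\Lambda,\eta)\ge1$ large enough that the cost is at most $\eta/4$. The resulting map $F^0$ is $\Lambda$-Lipschitz.

\emph{Latent dimension.} Take a measurable map that sends $\mathcal N(0,1)$ to $\mathcal N(0,\mathbb I_{3K})$. Approximate it in $L^2$, to within $\eta/(4\Lambda)$, by a smooth compactly supported map $\R\to\R^{3K}$. Apply this map to each coordinate of $u$, keep $KN$ of the outputs, and compose with $F^0$. We obtain a Lipschitz map
\[
u\mapsto(f(u),f'(u))\in[-B,B]^{N_1}\times[-B,B]^{N-N_1},
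\]
whose law for Gaussian $u$ is within $\eta/4$ of that of $F^0(z)$.

\emph{Rounding.} Put $a=\eta/16$ and $\iota=a^2/B^2$, and let $\omega\in[0,a)$. Let $\varphi$ be the continuous staircase that, for each integer $k$, equals $\omega+a(k+1)$ on $[\omega+a(k+\iota),\omega+a(k+1)]$ and is linear on the remaining ramps. Let $\psi$ be the $a$-periodic triangle wave with values in $[-B,B]$ such that $\psi(\omega+ax/(4B))=x$ for $|x|\le B$. Define
\[
\Phi_i(u)=\varphi(f'_i(u))+\frac{a}{4B}f_i(u),
\]
where $f_{N_1+1}=0$ if $N$ is odd. Then $\Phi$ is Lipschitz and $|\Phi_i-f'_i|\le2a$. Moreover, $\psi(\Phi_i)=f_i$ unless $f'_i$ lies on a ramp. By averaging over $\omega$, we can choose $\omega$ so that the expected fraction of such indices is at most $\iota$. The vector $\big((\psi(\Phi_i))_{i\le N_1},\Phi\big)$ is then at mean squared distance at most $(4B^2\iota+4a^2)N\le\eta^2N/16$ from $(f,f')$.

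\emph{The flow.} Put $t'=1-t$. Let $\chi_1,\chi_2,\chi_3\ge0$ be fixed smooth functions of $t'$, each of integral one, supported in the three consecutive thirds of $[0,1]$. Define $b=-dy/dt'$ by
\[
\frac{dy}{dt'}=\lambda\chi_1\,\big(0,\ \tanh(\Phi(u)-v)\big)+\lambda\chi_2\,\big((\tanh(\psi(v_i)-u_i))_{i\le N_1},\ 0\big)+\chi_3\,\bar x ,
\]
where $\tanh$ acts coordinatewise. For each $\lambda$, this field is bounded by $M\sqrt N$ and $(L,M)$-regular for suitable constants $L,M$.

In the first third $u$ is fixed, and $\sinh(v_i-\Phi_i(u))$ is multiplied by $e^{-\lambda}$. In the second third $v$ is fixed, and $\sinh(u_i-\psi(v_i))$ is multiplied by $e^{-\lambda}$. The last third adds $\bar x$. The initial coordinates are Gaussian, $\Phi_i$ and $\psi$ are bounded, and $\psi$ is Lipschitz. The endpoint is therefore within $O(e^{-\lambda})\sqrt N$, in $L^2$, of $\bar x+\big((\psi(\Phi_i))_{i\le N_1},\Phi\big)$ evaluated at the initial $u$. It remains to take $\lambda$ large.
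\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We may assume $\eta<\min\{1,\sqrt C\}$. Theorem~\ref{thm:lsi} gives a Lipschitz map $F$ of $K\le\lceil T/h\rceil+1$ Gaussian vectors, whose law is within $\eta/3$ of $P_0$. Its mean has norm at most $(R+1)\sqrt N$. Apply Lemma~\ref{lem:flow} with accuracy $\eta/3$.

Along an exact trajectory, $b$ is $(1+L)M\sqrt N$-Lipschitz in time. The usual Gronwall estimate then bounds the distance between the Euler scheme and the exact flow by $e^L(1+L)M\sqrt N/N_{\rm steps}$, for every starting point. This is at most $\eta\sqrt N/3$ once $N_{\rm steps}\ge N_*=3e^L(1+L)M/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The map defined by Eq.~(\ref{eq:euler}) is $e^L$-Lipschitz, so (a) implies (b). A $\Lambda$-Lipschitz image of a Gaussian satisfies $\mathrm{LSI}(\Lambda^2)$, so (b) implies (c). Under (c), take log-Sobolev measures within $\eta/2$ of the targets. Their means are $O(\sqrt N)$, and Theorem~\ref{thm:flow} with accuracy $\eta/2$ gives (a).
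\end{proof}

\section{Proofs for the prototypical targets}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
Almost surely $\|A\|_{\rm op}/\sqrt n$ is bounded. Write $\xi_i=\operatorname{sign}(z_i)$ and approximate the sign by a Lipschitz function. This proves condition (b).

Let $i(u)$ be the mutual information of the scalar channel that defines $\mmse(u)$. Tanaka's formula \cite{tanaka}, proved in \cite{bkmmz}, states that the mutual information between $\xi$ and $x_0+\sqrt s\,z$ given $A$, divided by $n$, converges to
\[
\min_{E\in[0,1]}\Big\{i\Big(\frac\kappa{s+E}\Big)+\frac\kappa2\Big[\log\Big(1+\frac Es\Big)-\frac{E}{s+E}\Big]\Big\}.
\]
Every minimizer satisfies $E=\mmse(\kappa/(s+E))$. By the I-MMSE relation and concavity in $1/s$, the error $\E\|x_0-m_s\|^2/N$ converges to $sE/(s+E)$ for all but countably many $s$.

No minimizer lies in $[\kappa,2\kappa]$, since there $\mmse(\kappa/(s+E))\ge\mmse(1)>2\kappa$. As $s\to\infty$, the minimizers tend to $1$. For small $s$ they are below $\kappa$, because the value at $E=0$ is at most $\log2$, while the values at $E\ge\kappa$ diverge as $s\to0$. The limiting error therefore jumps at some $s\in(0,\infty)$.

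For the interpolant $(1-t)x_0+tz$, the posterior mean along the flow is $Y_t-t\,b(Y_t,t)$. Under Eq.~(\ref{eq:regular}), its speed is at most $M\sqrt N+L\|b\|$, which is $O(\sqrt N)$ in $L^2$. The normalized denoising error would then be Lipschitz in $t$, uniformly in $N$. This contradicts the jump.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:glauber}]
For any probability measure, $\log u\le u-1$ gives $\Ent(f^2)\le\operatorname{Var}(f^2)/\E f^2$. With an independent copy $\tilde f$, we have $\operatorname{Var}(f^2)=\frac12\E(f-\tilde f)^2(f+\tilde f)^2$. Writing $\osc(f)=\sup f-\inf f$, we obtain
\begin{equation}\label{eq:osc}
\Ent(f^2)\le2\osc(f)^2 .
\end{equation}

Let $K_x$ be the law obtained from $x$ by replacing each coordinate, independently with probability $\vartheta$, by a uniform point of $[-1,1]$. Let $Q=\int K_xP_0(dx)$, so that $\dW(Q,P_0)^2\le4\vartheta$. Each factor of $K_x$ dominates $\vartheta/2$ times the Lebesgue measure on $[-1,1]$. By the Cauchy--Schwarz inequality, the oscillation of $f$ in coordinate $i$ over $[-1,1]$ thus satisfies
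\[
\E_{K_x}\osc_i(f)^2\le\frac4\vartheta\,\E_{K_x}(\partial_if)^2 .
\]
Eq.~(\ref{eq:osc}) and tensorization give $\Ent_{K_x}(f^2)\le(8/\vartheta)\,\E_{K_x}\|\nabla f\|^2$.

Let $\Gamma(x)=\|f\|_{L^2(K_x)}$. Coupling $K_x$ and $K_{x^{\oplus i}}$ so that they agree outside coordinate $i$ shows that $(\Gamma(x)-\Gamma(x^{\oplus i}))^2\le\E_{K_x}\osc_i(f)^2$. Using Eq.~(\ref{eq:dlsi}) for $\Gamma$, we conclude that
\[
\Ent_Q(f^2)=\E_{P_0}\Ent_{K_x}(f^2)+\Ent_{P_0}(\Gamma^2)\le\frac{8+4C}{\vartheta}\,\E_Q\|\nabla f\|^2 .
\]
Since $\vartheta$ is arbitrary, condition (c) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
Write $P_0=\sum_jw_jP^j$, and fix $(s,\tau,r)$. Put $p=p_{s+r}$ and $p^j=P^j*g_{s+r}$. With $\pi^x$ as in Theorem~\ref{thm:states}, define weights $c_j(x)$ and probability densities $\pi^x_j$ by
\[
c_j(x)\,\pi^x_j=w_j\,p^j\,\pi^x/p .
\]
Then $\pi^x=\sum_jc_j(x)\pi^x_j$ and $I(\pi^x\,|\,p)=\sum_jc_j(x)I(\pi^x_j\,|\,p^j)$. Apply Eq.~(\ref{eq:ov}) to each $p^j$ and use the convexity of $W_2^2$. As in the proof of Theorem~\ref{thm:lsi}, averaging over the seed and $r$ gives
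\[
\E\,\dW\Big(\rho^{x_0}_\tau,\sum_jc_j(x_0)P^j\Big)^2\le144\,\delta .
\]
By convexity, the same bound holds between $\frac1k\sum_i\rho^{x^i}_\tau$ and $\sum_j\bar c_jP^j$, where $\bar c_j=\frac1k\sum_ic_j(x^i)$.

For fixed $(s,\tau,r)$, the variable $c_j(x_0)\in[0,1]$ has mean $w_j$, and hence variance at most $w_j$. Thus $\E\sum_j|\bar c_j-w_j|\le\sqrt{\ell/k}$. The support has diameter at most $2\sqrt N$, so $\E\,\dW(\sum_j\bar c_jP^j,P_0)^2\le2\sqrt{\ell/k}$. The triangle inequality completes the proof.
\end{proof}

\end{document}
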